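# A converse to the mollifier theorem for smoothing approximations of random integrands

Claude

*Autonomous unpublished manuscript*

**Abstract** An expectation is usually smoothed by smoothing each sample function and averaging. Without Clarke regularity, the resulting gradients need not approach the Clarke subdifferential of the expectation. They do if every sample is convolved with one probability kernel. We prove a converse. Consider any procedure that assigns to each Lipschitz function, in every dimension, a $C^1$ approximation with error $O(\mu)$, and that ignores variables on which the function does not depend. If it is gradient consistent for integrands with at most three scenarios, then along subsequences it agrees with convolution by a probability measure, the same for all functions. The agreement holds on balls of radius $O(\mu)$, up to additive constants and errors $o(\mu)$. No linearity, locality, measurability or translation invariance is assumed. For procedures with $O(1/\mu)$-Lipschitz gradients, this property in turn gives gradient consistency under every distribution satisfying the usual integrable bounds. The characterization also holds for procedures defined only on composite max functions, if their error on single kinks is uniform. A version in one fixed dimension, for a class of non-oscillating functions, holds exactly when the dimension is at least two. As an application, in these settings and in dimension at least two, every consistent scale covariant procedure with $O(1/\mu)$-Lipschitz gradients that accepts nested max functions is #P-hard to evaluate under randomized reductions.

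**Keywords** Stochastic optimization · Clarke subgradient · Gradient consistency · Mollifiers · Non-regular integrands

**Mathematics Subject Classification** 90C15 · 49J52

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be compact and convex, and let $f(\xi,\cdot)$ be a random Lipschitz function on $\mathbb R^n$ with an integrable Lipschitz constant. Local solutions of

$$\min_{x\in X}\ F(x):=\mathbb E[f(\xi,x)] \tag{1}$$

satisfy the Clarke stationarity condition

$$0\in\partial F(x)+N_X(x). \tag{2}$$

The set $\partial F(x)$ is hard to reach through samples, because the inclusion

$$\partial F(x)\subseteq\mathbb E[\partial_xf(\xi,x)] \tag{3}$$

may be strict when the integrand is not Clarke regular [8, Theorem 2.7.2].

Burke, Chen and Sun [4] proposed to approach $\partial F$ by smoothing the integrand. Each sample is replaced by a smooth function $\tilde f(\xi,\cdot,\mu)$, and one asks whether $\widetilde F(x,\mu):=\mathbb E[\tilde f(\xi,x,\mu)]$ is *gradient consistent* [7], that is, whether

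$$\operatorname{co}\operatorname*{Limsup}_{x\to\bar x,\ \mu\downarrow0}\nabla_x\widetilde F(x,\mu)=\partial F(\bar x). \tag{4}$$

They treat composite max (CM) integrands with the closed-form smoothings of [5,6]. They prove the inclusion "$\subseteq$" under a rank condition when $f$ or $-f$ is regular. Without regularity, their argument needs $\|x-\bar x\|/\mu\to0$, which an algorithm that does not know $\bar x$ cannot enforce.

Some restriction is needed. Let $f(\xi,x)$ equal $x+\lambda(2x)_+$ or $x-2\lambda x_+$ with equal probability, so that $F(x)=x$. If $\phi$ is the distribution function of the smoothing density, then

$$\nabla_x\widetilde F(x,\mu)=1+\lambda[\phi(2x/\mu)-\phi(x/\mu)].$$

For large $\lambda$, the smoothed functions have local minimizers that converge to $0$, although $F'(0)=1$. Similar cancellations are familiar in automatic differentiation [11].

One construction is known to avoid this difficulty. The mollification

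$$f^m(x,\mu):=\int f(x+\mu z)\,dm(z) \tag{5}$$

commutes with expectation, and it is gradient consistent for suitable probability densities $m$. This goes back to Ermoliev, Norkin and Wets [9]; see also [15, Theorem 9.67] and [14]. However, (5) is an integral over $\mathbb R^n$, and closed-form smoothing is meant to avoid such integrals. The question left by [4] is therefore which other ways of smoothing the samples satisfy (4).

We show that, to first order in $\mu$, there are none. We consider arbitrary maps $f\mapsto\tilde f$ with error $O(\mu)$, in three settings:

- The procedure is defined on all Lipschitz functions in all dimensions and ignores idle variables (Theorem 4).
- It is defined only on CM functions or on nested max functions, in all dimensions. It ignores idle variables and has a uniform error bound on single kinks (Theorem 5).
- It is defined in one dimension $n\ge2$, on the non-oscillating functions of Sect. 2.2 (Theorem 3). The corresponding result is false for $n=1$.

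In each setting, consistency for integrands with at most three scenarios forces the procedure to be asymptotically of the form (5), in the sense of Definition 3. If the smoothed gradients are $O(1/\mu)$-Lipschitz, this condition is equivalent to (4) for all integrands with integrable bounds. If, in addition, the procedure is scale covariant and accepts nested max functions, then for $n\ge2$ it is #P-hard to evaluate under randomized reductions (Theorem 6).

To our knowledge, no converse of the mollifier theorem was available. Axiomatic derivations of convolution, such as [2], postulate linearity and translation invariance, whereas here both are conclusions. The lower bounds for smoothing in [10,12,13] count queries to an oracle. They do not constrain a method that reads a formula for $f$, and our results do. The closed-form smoothing in [10] concerns networks in which every unit has its own free bias variable. The laws of large numbers in [17] concern the unsmoothed sample average, and are complementary to this work.

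Section 2 gives the definitions and proves sufficiency. Section 3 shows that a consistent procedure becomes linear under blow-up, and proves a Liouville theorem for the limit operator. Section 4 contains the converse theorems and their consequences. The background results that we use are stated in the Appendix.

## 2 Smoothing procedures for $F(x):=\mathbb E[f(\xi,x)]$

Let $\mathrm{Lip}_n$ be the space of globally Lipschitz functions on $\mathbb R^n$, and let $\operatorname{lip}f$ be the Lipschitz constant of $f$. We write $f^\circ(x;v)$ for the Clarke directional derivative and $D_vf=\langle\nabla f,v\rangle$ for the almost everywhere derivative. The closed unit ball is $\mathbb B$, and $\operatorname{osc}=\sup-\inf$. For a probability measure $m$, put

$$(\psi\star m)(y):=\int\psi(y+z)\,dm(z).$$

### 2.1 Consistency and asymptotic mollification

**Definition 1** (*Smoothing procedures*) A *smoothing procedure* on a vector space $\mathcal C\subseteq\mathrm{Lip}_n$ assigns to each $f\in\mathcal C$ a function $\tilde f:\mathbb R^n\times\mathbb R_{++}\to\mathbb R$ that is $C^1$ in $x$ and satisfies

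$$|\tilde f(x,\mu)-f(x)|\le\alpha_f\,\mu\qquad\forall\,x,\mu. \tag{6}$$

The procedure is *Lipschitz smooth* if also

$$\|\nabla\tilde f(x,\mu)-\nabla\tilde f(x',\mu)\|\le\beta_f\|x-x'\|/\mu\qquad\forall\,x,x',\mu. \tag{7}$$

The finite constants $\alpha_f$ and $\beta_f$ may depend on $f$ in any way.

These are the customary bounds for smoothing methods; compare [3] and [4, (33) and (52)].

**Definition 2** (*Consistency for three scenarios*) A procedure is *consistent for three scenarios* if

$$\lim_{x\to\bar x,\ \mu\downarrow0}\operatorname{dist}\Big(\sum_{i=1}^3\lambda_i\nabla\tilde f_i(x,\mu)\ \Big|\ \partial\Big(\sum_{i=1}^3\lambda_if_i\Big)(\bar x)\Big)=0 \tag{8}$$

for all $f_1,f_2,f_3\in\mathcal C$, all $\lambda_i\ge0$ with sum one, and all $\bar x$.

**Remark 1** In practice $\tilde f$ often depends on a formula for $f$. One may then select one formula for each function. If (8) holds for all formulas, the selection is immaterial. Indeed, mixing with a fixed formula for $-f$ shows that the smoothed gradients of two formulas for $f$ differ by $o(1)$ as $(x,\mu)\to(\bar x,0)$.

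**Definition 3** (*Asymptotic mollification*) A procedure on $\mathcal C$ is *asymptotically a mollification* if the following holds. For every sequence $(x_k,\mu_k)\to(\bar x,0)$ with $\mu_k>0$, there are a subsequence and a Borel probability measure $m$ with finite first moment such that, along this subsequence,

$$\frac1{\mu_k}\operatorname*{osc}_{x\in x_k+R\mu_k\mathbb B}\big[\tilde f(x,\mu_k)-f^m(x,\mu_k)\big]\to0\qquad\forall\,f\in\mathcal C,\ R>0. \tag{9}$$

Neither the subsequence nor $m$ depends on $f$. Subsequences cannot be avoided, since a procedure may alternate between two kernels as $\mu\downarrow0$.

The next result adapts the classical argument for mollifiers [9].

**Theorem 1** (Sufficiency) *Let a Lipschitz smooth procedure on $\mathcal C$ be asymptotically a mollification. Let $f(\xi,\cdot)\in\mathcal C$ for all $\xi$, with $f(\cdot,x)$ and $\tilde f(\cdot,x,\mu)$ integrable. Suppose that $\operatorname{lip}f(\xi,\cdot)$ and $\|\nabla_x\tilde f(\xi,x,\mu)\|$ are bounded by an integrable function $\kappa(\xi)$. Then (4) holds at every $\bar x$.*

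*Proof* By dominated convergence, $\nabla\widetilde F=\mathbb E[\nabla\tilde f]$. Let $w=\lim_k\nabla\widetilde F(x_k,\mu_k)$ with $(x_k,\mu_k)\to(\bar x,0)$, and pass to a subsequence satisfying (9). Fix a unit vector $v$ and $\epsilon>0$, and set

$$\Delta_kh:=\frac{h^m(x_k+\epsilon\mu_kv,\mu_k)-h^m(x_k,\mu_k)}{\epsilon\mu_k}.$$

By (7) and (9), the measurable function

$$d_\epsilon(\xi):=\limsup_k\big|\langle\nabla\tilde f(\xi,x_k,\mu_k),v\rangle-\Delta_kf(\xi,\cdot)\big|$$

is at most $\min\{2\kappa(\xi),\epsilon\beta_{f(\xi,\cdot)}\}$. Fubini's theorem and Fatou's lemma give

$$\langle w,v\rangle\le\limsup_k\Delta_kF+\mathbb E[d_\epsilon]\le F^\circ(\bar x;v)+\mathbb E[d_\epsilon].$$

Since $\mathbb E[d_\epsilon]\to0$ as $\epsilon\downarrow0$, we have $w\in\partial F(\bar x)$.

Conversely, let $c$ exceed the support function of the compact left side of (4) at $v$. Then $\langle\nabla\widetilde F,v\rangle\le c$ near $(\bar x,0)$. Increments of $\widetilde F(\cdot,\mu)$ converge to those of $F$ by dominated convergence. Hence $F^\circ(\bar x;v)\le c$, which proves the reverse inclusion. ∎

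### 2.2 Non-oscillating functions

**Definition 4** (*Non-oscillating functions*) A locally Lipschitz function $f$ on $\mathbb R^n$ is *non-oscillating* if every sequence $(x_k,\mu_k)\to(\bar x,0)$ with $\mu_k>0$ has a subsequence along which

$$\operatorname*{Limsup}_{k\to\infty,\ y'\to y}\partial f(x_k+\mu_ky')\ \text{ is a singleton for a.e. }y\in\mathbb R^n. \tag{10}$$

We write $\mathcal N_n$ for the non-oscillating members of $\mathrm{Lip}_n$.

After passing to a further subsequence, the functions $[f(x_k+\mu_k\,\cdot)-f(x_k)]/\mu_k$ converge locally uniformly to a Lipschitz function $g$. By the mean value theorem, $g$ is differentiable wherever the set in (10) is a singleton, and the singleton is $\{\nabla g(y)\}$.

**Lemma 1** (Calculus of non-oscillating functions)

(a) *If $h$ is finite and convex and $G$ is $C^1$, then $h\circ G$ is non-oscillating.*

(b) *If $f_1,\dots,f_r$ are non-oscillating and $q$ is $C^1$, then $q(f_1,\dots,f_r)$, $\max_if_i$ and $\min_if_i$ are non-oscillating.*

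(c) *The set $\{f\in\mathcal N_n\mid f(0)=0\}$ is a Banach space with norm $\operatorname{lip}f$.*

*Proof* (a) Let $f=h\circ G$. For $s\in\partial f(x)$ we have

$$f(x')\ge f(x)+\langle s,x'-x\rangle-o(\|x'-x\|),$$

uniformly as $x,x'\to\bar x$. So every $w$ in the set (10) satisfies $g(y')\ge g(y)+\langle w,y'-y\rangle$ for all $y'$. Thus $w=\nabla g(y)$ wherever $g$ is differentiable.

(b) The first claim follows from the chain rule. For the others it is enough to treat $f_+$. We may assume that $f(x_k)/\mu_k\to c\in[-\infty,\infty]$. If $c+g(y)\ne0$, then $f_+(x_k+\mu_k\,\cdot)$ eventually coincides near $y$ with $f(x_k+\mu_k\,\cdot)$ or with $0$. On $\{c+g=0\}$ we have $\nabla g=0$ a.e., and the inclusion $\partial f_+\subseteq[0,1]\,\partial f$ gives the singleton $\{0\}$.

(c) The set is a vector space by (b). Let $\operatorname{lip}(f-f_j)\to0$ with $f_j\in\mathcal N_n$. Along a diagonal subsequence, (10) holds for every $f_j$. For a.e. $y$, the corresponding set for $f$ then has diameter at most $2\operatorname{lip}(f-f_j)$ for all $j$. ∎

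The CM functions of [4] have the form $q(c(x)+C(G(x)))$, where $q,c,G$ are $C^1$ and $C$ applies a piecewise linear convex function to each coordinate. They are non-oscillating by Lemma 1. So are differences of convex functions and *nested max functions*, by which we mean finite compositions of $C^1$ maps and maxima.

## 3 The blow-up of a consistent procedure

Throughout this section, $N\ge n$ and $\mathbb R^n$ is identified with $\mathbb R^n\times\{0\}\subseteq\mathbb R^N$. We are given a procedure on $\mathcal C\subseteq\mathrm{Lip}_N$ that is consistent for three scenarios, points $p_k\to0$ in $\mathbb R^N$, and positive numbers $\mu_k\to0$. For $y\in\mathbb R^n$, put

$$B_kf(y):=\frac{f(p_k+\mu_ky)-f(p_k)}{\mu_k},\qquad T_kf(y):=\frac{\tilde f(p_k+\mu_ky,\mu_k)-\tilde f(p_k,\mu_k)}{\mu_k}. \tag{11}$$

Let $Z_k(p)$ be the projection of $(p-p_k)/\mu_k$ onto $\mathbb R^n$.

By (8) with one scenario, the functions $T_kf$ are eventually equi-Lipschitz on each ball. Given a free ultrafilter $\mathcal U$ on $\mathbb N$, the locally uniform limits

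$$Bf:=\lim_{\mathcal U}B_kf,\qquad Tf:=\lim_{\mathcal U}T_kf$$

therefore exist for every $f\in\mathcal C$.

### 3.1 Linearization

**Lemma 2** (The limit operator)

(a) *$T$ is linear, and $|Tf-Bf|\le2\alpha_f$.*

(b) *$Tf(y+v)-Tf(y)\le f^\circ(0;v)$ for all $y,v\in\mathbb R^n$.*

(c) *For each $v\in\mathbb R^n$ there is a positive linear map $M_v:L^\infty(\mathbb R^N)\to L^\infty(\mathbb R^n)$ with $D_vTf=M_v(D_vf)$ for all $f\in\mathcal C$. It satisfies $M_v1=1$ and vanishes on functions that tend to zero at the origin.*

(d) *Let $\ell$ be an affine function on $\mathbb R^n$ with unit gradient $a$. Suppose that $f\in\mathcal C$, that $Bf-\ell_+$ is constant, and that $\nabla f(p)=w(p)a+o(1)$ as $p\to0$ outside a null set, where $0\le w\le1$. Then $\nabla Tf=(\Phi\circ\ell)\,a$ for a function $\Phi:\mathbb R\to[0,1]$ with*

$$\int_{-\infty}^0\Phi\le\operatorname{osc}(Tf-Bf).$$

*Moreover, $M_vw=\Phi\circ\ell$ whenever $\langle a,v\rangle\ne0$.*

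*Proof* (a) The bound follows from (6). If a convex combination $\sum_{i\le3}\lambda_if_i$ vanishes identically, then (8) gives $\sum_i\lambda_iTf_i=0$. Apply this to $\{f,-f\}$, to $\{f,g,-f-g\}$, and to $\{tf,-f\}$ with $t>0$. We find that $T$ is odd, additive and positively homogeneous.

(b) Use (8) with one scenario and the mean value theorem.

(c) Let $P(w):=\operatorname*{ess\,limsup}_{p\to0}w(p)$, regarded as a constant function on $\mathbb R^n$. By (b), $D_vTf\le P(D_vf)$. Hence $D_vf\mapsto D_vTf$ is a well-defined linear map dominated by the sublinear map $P$. The Hahn–Banach–Kantorovich theorem gives a linear extension $M_v\le P$. The remaining properties follow by applying this inequality to $\pm w$.

(d) Since $\partial f(0)\subseteq[0,1]a$, part (b) shows that $Tf=\varphi\circ\ell$ with $0\le\varphi'\le1$. Put $\Phi=\varphi'$. The integral bound holds because $Bf$ is constant on $\{\ell\le0\}$. The last statement follows from (c). ∎

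### 3.2 A Liouville theorem for positive operators

The next theorem is the source of translation invariance. It fails on the real line.

**Theorem 2** (Liouville property) *Let $n\ge2$ and $v\in\mathbb R^n\setminus\{0\}$. Call an affine function $\ell$ admissible if $\|\nabla\ell\|=1$ and $\langle\nabla\ell,v\rangle\ne0$. Let $K$ be a positive linear map from the bounded Borel functions on $\mathbb R^n$ to $L^\infty(\mathbb R^n)$ with $K1=1$. Suppose there is a constant $C$ such that, for every admissible $\ell$, some function $\Phi_\ell$ satisfies*

$$K\mathbf 1_{\{\ell>0\}}=\Phi_\ell\circ\ell,\qquad\int_{-\infty}^0\Phi_\ell\le C. \tag{12}$$

*Then there is a probability measure $m$ with $\int\|z\|\,dm\le2nC$ such that $K\psi=\psi\star m$ for all bounded continuous $\psi$. Moreover, for admissible $\ell$,*

$$\Phi_\ell(s)=m\{z\mid\langle\nabla\ell,z\rangle>-s\}\quad\text{for a.e. }s. \tag{13}$$

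*Proof* *Step 1: a pointwise tail bound.* Fix an admissible $\ell$ and a unit vector $c\perp\nabla\ell$. Choose $\vartheta\in[\pi/6,\pi/3]$ so that

$$\ell_1=\ell\cos\vartheta+\langle c,\cdot\rangle\sin\vartheta,\qquad\ell_2=\ell\cos\vartheta-\langle c,\cdot\rangle\sin\vartheta$$

are both admissible. Since $\{\ell>0\}\subseteq\{\ell_1>0\}\cup\{\ell_2>0\}$, positivity gives

$$\Phi_\ell\circ\ell\le\Phi_{\ell_1}\circ\ell_1+\Phi_{\ell_2}\circ\ell_2\quad\text{a.e.}$$

Keep $\ell=-r<0$ fixed, and integrate in the variable $\langle c,y\rangle$ over $[-r\cot\vartheta,r\cot\vartheta]$. Both $\ell_1$ and $\ell_2$ are nonpositive on this range. Thus $2r\cot\vartheta\,\Phi_\ell(-r)\le2C/\sin\vartheta$, and

$$\Phi_\ell(-r)\le2C/r\quad\text{for a.e. }r>0. \tag{14}$$

*Step 2: a uniformly tight kernel.* Apply the Riesz representation theorem, using a countable dense set of test functions. It gives measures $m_y$ of mass at most one such that, for each $\psi\in C_0(\mathbb R^n)$,

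$$K\psi(y)=\int\psi\,dm_y\quad\text{for a.e. }y.$$

Choose an orthonormal basis with no vector orthogonal to $v$. Let $Q$ be a closed box with rational vertices in this basis. Its complement is a union of $2n$ open half-spaces defined by admissible functions. Approximating $\mathbf 1_Q$ from above and using (14), we get

$$m_y(Q)\ge K\mathbf 1_Q(y)\ge1-\frac{4nC}{\operatorname{dist}(y\mid\mathbb R^n\setminus Q)}\quad\text{for a.e. }y\in Q.$$

There are countably many such boxes. Outside one null set of points $y$, therefore, $m_y$ is a probability measure and

$$m_y\{z\mid\|z-y\|>\sqrt n\,r\}\le4nC/r\qquad\forall\,r>0. \tag{15}$$

If $\eta$ is a continuous compactly supported cutoff with values in $[0,1]$, then

$$|K\psi-K(\eta\psi)|\le\|\psi\|_\infty(1-K\eta).$$

Letting $\eta\uparrow1$ extends the representation to all bounded continuous $\psi$.

*Step 3: translation invariance.* Put

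$$u_\omega(y):=\int e^{i\langle\omega,z-y\rangle}\,dm_y(z).$$

Let $\langle\omega,v\rangle\ne0$. A continuous compactly supported function $\psi$ on $\mathbb R$ is a uniform limit of linear combinations of indicators of open half-lines. By (12), $K[\psi(\langle\omega,\cdot\rangle)]$ is invariant under translations in $\omega^\perp$. By dominated convergence, so is $u_\omega$. Furthermore, (15) shows that $\omega\mapsto u_\omega$ is continuous in the norm of $L^\infty$.

Take $\omega'$ not parallel to $\omega$, with $\langle\omega',v\rangle\ne0$. Every $h\in\mathbb R^n$ can be written as $h_1+h_2$ with $h_1\perp\omega$ and $h_2\perp\omega'$. Hence

$$\|u_\omega(\cdot+h)-u_\omega\|_\infty=\|u_\omega(\cdot+h_2)-u_\omega\|_\infty\le2\|u_\omega-u_{\omega'}\|_\infty.$$

Letting $\omega'\to\omega$ shows that $u_\omega$ is a.e. constant. Apply this to a countable dense set of $\omega$. By uniqueness of characteristic functions, the law of $z-y$ under $m_y$ is one measure $m$ for a.e. $y$. Thus $K\psi=\psi\star m$.

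Finally, monotone approximation by continuous functions gives

$$m_y\{\ell>0\}\le\Phi_\ell(\ell(y))\le m_y\{\ell\ge0\}\quad\text{a.e.}$$

The outer terms agree a.e., which proves (13). By (12) and (13), $\int\langle\nabla\ell,z\rangle_+\,dm\le C$. Summing over the basis of Step 2 and its negatives gives the moment bound. ∎

### 3.3 Identification of the limit

Let $\chi_k:\mathbb R^N\to[0,1]$ be Borel functions with disjoint supports. We say that a probability measure $m$ with finite first moment is a *kernel for $\mathcal U$* if

$$M_v\Big(\sum_{k\in A}\chi_k\cdot(\psi\circ Z_k)\Big)=\psi\star m \tag{16}$$

for all $A\in\mathcal U$, all bounded continuous $\psi$, and $v=e_1,\dots,e_n$.

**Lemma 3** (Non-oscillating functions are mollified) *Let $m$ be a kernel for $\mathcal U$. Let $f\in\mathcal C$ depend only on the first $n$ variables. Suppose that, along some $A\in\mathcal U$, the functions $B_kf$ converge and (10) holds with $x_k$ the projection of $p_k$. Then $Tf-Bf\star m$ is constant.*

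*Proof* Fix $v=e_i$, let $L=\operatorname{lip}f$ and $A_j=\{k\in A\mid k\ge j\}$, and put

$$\psi_j(y):=\sup_{k\in A_j}\ \sup_z\big[(B_kf)^\circ(z;v)-j\|y-z\|\big].$$

These functions are Lipschitz and bounded in absolute value by $L$. By (10), they converge a.e. to $D_vBf$. Almost everywhere on $\mathbb R^N$,

$$D_vf\le\sum_{k\in A_j}\chi_k\cdot(\psi_j\circ Z_k)+L\Big(1-\sum_{k\in A_j}\chi_k\Big).$$

Apply $M_v$, and use (16) with $\psi_j$ and with $1$. This gives $D_vTf\le\psi_j\star m$. By Fubini's theorem and dominated convergence, $D_vTf\le D_v(Bf\star m)$ a.e. The same argument for $-f$ gives equality. ∎

**Remark 2** The quantity in (9) equals $\operatorname{osc}_{R\mathbb B}(T_kf-B_kf\star m)$. Along $\mathcal U$ it converges to $\operatorname{osc}_{R\mathbb B}(Tf-Bf\star m)$. To prove (9) along an infinite set $A_0$, it therefore suffices to check the following. For each $f$, every infinite subset of $A_0$ belongs to a free ultrafilter for which $Tf-Bf\star m$ is constant.

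## 4 Consistent procedures and mollification

In the proofs below we translate coordinates so that $\bar x=0$.

### 4.1 Non-oscillating integrands in a fixed dimension

Consistency concerns one fixed integrand at a time. To test it at every scale $\mu_k$, we assemble rescaled kinks into a single function.

**Lemma 4** (Existence of a kernel) *In the setting of Sect. 3, let $N=n\ge2$, and let $\mathcal C$ be $\mathcal N_n$ or $\mathrm{Lip}_n$. After passing to a subsequence and renumbering, there are functions $\chi_k$ with*

$$\chi_k(p)=1\quad\text{if }\ \mu_k/k\le\|p\|\le\|p_k\|+k\mu_k, \tag{17}$$

*an infinite set $A_0\subseteq\mathbb N$, and a measure $m$ that is a kernel for every free ultrafilter containing $A_0$.*

*Proof* Choose smooth radial functions $\chi_k$ with values in $[0,1]$, supported in compact annuli, that satisfy (17) and $\|p\|\,\|\nabla\chi_k(p)\|\le1/k$. Slowly varying functions of $\log\|p\|$ will do. On a sufficiently sparse subsequence, the annuli are disjoint and shrink to the origin, and the ratios of radii across the gaps between them tend to infinity.

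For an affine function $\ell$ with unit gradient $a$ and a set $A\subseteq\mathbb N$, define

$$h_k(p):=\mu_k\big[\ell(Z_k(p))_+-\ell(Z_k(0))_+\big],\qquad f_{\ell,A}:=\sum_{k\in A}\chi_kh_k.$$

Since $|h_k(p)|\le\|p\|$, we have $\operatorname{lip}f_{\ell,A}\le2$. Outside a null set, as $p\to0$,

$$\nabla f_{\ell,A}=w_{\ell,A}\,a+o(1),\qquad w_{\ell,A}:=\sum_{k\in A}\chi_k\mathbf 1_{\{\ell\circ Z_k>0\}}. \tag{18}$$

Let $k\in A$ and $k\ge R$. On $p_k+R\mu_k\mathbb B$, the functions $f_{\ell,A}$ and $h_k$ agree except where $\|p\|<\mu_k/k$, and there they differ by at most $2\mu_k/k$. Hence $Bf_{\ell,A}-\ell_+$ is constant whenever $A\in\mathcal U$.

We next check that $f_{\ell,A}\in\mathcal N_n$. For sequences with a nonzero limit point, use Lemma 1. So let $(x_j',\mu_j')\to(0,0)$, and put $r_j=\|x'_j\|+\mu'_j$. Along a subsequence, $\|x_j'+\mu_j'y\|/r_j$ converges locally uniformly to a function that vanishes at no more than one point. Let $k_j$ index the annulus nearest to the radius $r_j$ on the logarithmic scale. On any compact set of $y$ avoiding the exceptional point, eventually only the term $k_j$ can contribute. Along a further subsequence, its cutoff converges there to a constant, and its half-space $\{\langle a,y\rangle>\tau_j\}$ has $\tau_j\to\tau\in[-\infty,\infty]$. By (18), the set in (10) is a singleton outside a hyperplane and a point.

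Now fix a free ultrafilter $\mathcal U$. By Lemma 2, the functionals $f\mapsto Tf(y)-Bf(y)$, $y\in\mathbb R^n$, are continuous and pointwise bounded on the Banach space $\{f\in\mathcal C\mid f(0)=0\}$. The uniform boundedness principle gives $C_0$ such that $|Tf-Bf|\le C_0\operatorname{lip}f$.

Let $v=e_i$ and $A\in\mathcal U$, and let $K_A\psi$ denote the left side of (16), now for bounded Borel $\psi$. By (18) and Lemma 2(d), $K_A$ satisfies (12) with $C=4C_0$. The function

$$K_A1=M_vw_{\ell,A}+M_vw_{-\ell,A}$$

is a function of $\ell$ for every admissible $\ell$. Since $n\ge2$, it is a constant $c$. The function $T(f_{\ell,A}-f_{-\ell,A})$ then has gradient $c\,a$ and differs from $\ell$ by a bounded function. Thus $c=1$.

Theorem 2 applies to $K_{\mathbb N}$ and yields a measure $m$. Also,

$$|K_{\mathbb N}\psi-K_A\psi|\le\|\psi\|_\infty(K_{\mathbb N}1-K_A1)=0,$$

so (16) holds for this $v$.

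It remains to make $m$ independent of $v$ and $\mathcal U$. Take a countable dense set of unit vectors $a$ with no zero coordinate. By a diagonal argument, choose $A_0$ along which $T_kf_{\langle a,\cdot\rangle,\mathbb N}$ converges for each of them. If $A_0\in\mathcal U$, these limits determine the corresponding marginals of $m$ through Lemma 2(d) and (13). By the Cramér–Wold theorem, they determine $m$. ∎

**Theorem 3** (Necessity in a fixed dimension) *Let $n\ge2$. Every smoothing procedure on $\mathcal N_n$ that is consistent for three scenarios is asymptotically a mollification.*

*Proof* Apply Lemma 4 with $p_k=x_k$. Let $f\in\mathcal N_n$. Every infinite subset of $A_0$ contains an infinite set $A$ along which $B_kf$ converges and (10) holds. Take a free ultrafilter containing $A$, and use Lemma 3 and Remark 2. ∎

**Example 1** Theorem 3 fails for $n=1$. Let $I_\mu f$ be the piecewise linear interpolant of $f$ on $\mu\mathbb Z$, and put

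$$\tilde f(x,\mu)=\frac1\mu\int_x^{x+\mu}I_\mu f.$$

This procedure is linear and Lipschitz smooth. Its derivative is an average of nearby difference quotients of $f$, so (8) holds.

Let $x_k=0$ and $\mu_k=2^{-k^2}$. Let $f$ be the sum of the tent functions with slopes $\pm1$ supported on the intervals $[\mu_k,2\mu_k]$. As in Lemma 4, $f$ is non-oscillating. We have $T_kf\to0$, whereas $B_kf$ tends to the tent $g$ on $[1,2]$. For any probability measure $m$, the function $g\star m$ has a finite positive integral, so it is not constant.

### 4.2 Arbitrary Lipschitz integrands

The gradient of a general Lipschitz function can oscillate at scales far below $\mu$, and then Lemma 3 does not apply. An idle variable allows us to show that the procedure cannot respond to these oscillations.

**Definition 5** (*Idle variables*) Let procedures be given on spaces $\mathcal C_n\subseteq\mathrm{Lip}_n$ for all $n\ge1$. They *ignore idle variables* if, for each $f\in\mathcal C_n$, the function $(x,t)\mapsto f(x)$ belongs to $\mathcal C_{n+1}$ and its smoothing is $((x,t),\mu)\mapsto\tilde f(x,\mu)$.

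Gaussian mollification has this property, and so does the smoothing in [4].

**Theorem 4** (Necessity for Lipschitz integrands) *Let smoothing procedures on $\mathrm{Lip}_n$, $n\ge1$, ignore idle variables and be consistent for three scenarios. Then each of them is asymptotically a mollification.*

*Proof* Given $(x_k,\mu_k)$ in dimension $n$, apply Lemma 4 in dimension $n+1$ with $p_k=(x_k,\sqrt{\mu_k})$. This gives $A_0$ and a measure $m$ on $\mathbb R^{n+1}$. Let $f\in\mathrm{Lip}_{n+1}$ be independent of the last variable, and put $L=\operatorname{lip}f$. Let $\mathcal U$ be a free ultrafilter containing $A_0$. We show that $Tf-Bf\star m$ is constant on $\mathbb R^n\times\{0\}$. By Remark 2 and Definition 5, the marginal of $m$ on $\mathbb R^n$ then satisfies (9).

Fix $\epsilon>0$. Choose a smooth $L$-Lipschitz function $G$, independent of the last variable, with $|G-Bf|\le\epsilon$. For $R>0$, choose a smooth cutoff $\eta_R$ with values in $[0,1]$ that equals one on $R\mathbb B$, vanishes outside $2R\mathbb B$, and satisfies $\|\nabla\eta_R\|\le2/R$.

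By (17) and $\|p_k\|\ge\sqrt{\mu_k}$, there is $A\in\mathcal U$ such that, for every $k\in A$,

$$\chi_k=1\ \text{ on }p_k+2R\mu_k\mathbb B,\qquad|B_kf-G|\le2\epsilon\ \text{ on }2R\mathbb B.$$

Define

$$H_R:=\sum_{k\in A}\mu_k\big[\eta_R\cdot(B_kf-G)\big]\circ Z_k,\qquad E_R:=\sum_{k\in A}\eta_R\circ Z_k.$$

The summands of $H_R$ have disjoint supports and uniformly bounded Lipschitz constants, so $H_R$ is Lipschitz. Only the cutoffs depend on the last variable. Hence $|D_{e_{n+1}}H_R|\le4\epsilon/R$, and Lemma 2(b) gives

$$|TH_R(y,3R)-TH_R(y,0)|\le12\epsilon\qquad\forall\,y\in\mathbb R^n. \tag{19}$$

For $v=e_1,\dots,e_n$, the product rule gives

$$|D_vH_R|\le2LE_R+\frac{4\epsilon}R,$$

$$\Big|D_vH_R-D_vf+\sum_{k\in A}\chi_k\cdot(D_vG\circ Z_k)\Big|\le2L(1-E_R)+\frac{4\epsilon}R.$$

Put $W=Tf-G\star m$. Applying $M_v$ and (16), we obtain

$$|D_vTH_R|\le2L\,\eta_R\star m+\frac{4\epsilon}R,\qquad|D_v(TH_R-W)|\le2L(1-\eta_R\star m)+\frac{4\epsilon}R. \tag{20}$$

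The right sides are continuous, so they control increments along every segment parallel to $v$.

Fix $y\in\mathbb R^n$ and let $R\to\infty$. On $\mathbb R^n\times\{3R\}$ we have $\eta_R\star m\le m\{\|z\|\ge R\}$, which tends to zero. On bounded subsets of $\mathbb R^n\times\{0\}$ we have $\eta_R\star m\to1$ uniformly. Thus (20) gives

$$TH_R(y,3R)-TH_R(0,3R)\to0,\qquad TH_R(y,0)-TH_R(0,0)\to W(y,0)-W(0,0).$$

With (19), this yields $|W(y,0)-W(0,0)|\le24\epsilon$. Since $|G\star m-Bf\star m|\le\epsilon$ and $\epsilon$ is arbitrary, the claim follows. ∎

### 4.3 Composite max integrands

The test functions of Lemma 4 have infinitely many kinks. A procedure designed for CM integrands need not accept them. We now show that single kinks with $C^\infty$ arguments are enough. Let

$$\mathcal H_n:=\{g_+\mid g\in C^\infty(\mathbb R^n),\ 1\le\|\nabla g\|\le2\}.$$

**Theorem 5** (Necessity for CM integrands) *Let $\mathcal C_n$, $n\ge1$, be vector spaces with $\mathcal H_n\subseteq\mathcal C_n\subseteq\mathcal N_n$. Let smoothing procedures on these spaces ignore idle variables and satisfy $\sup_{f\in\mathcal H_n}\alpha_f<\infty$ for each $n$. If they are consistent for three scenarios, then each of them is asymptotically a mollification.*

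One may take for $\mathcal C_n$ the Lipschitz CM functions or the Lipschitz nested max functions.

*Proof* The case $n=1$ follows from the case $n=2$ by taking a marginal. Let $n\ge2$, and pass to a subsequence with $\|x_k\|+\mu_k\le2^{-k^2}$. We use Sect. 3 with $N=n+1$, $t_k=4^{-k}$ and $p_k=(x_k,t_k)$.

Let $\theta$ be a smooth function with values in $[0,1]$, supported in $(1/2,2)$ and equal to one on $J=[3/4,3/2]$. Put $\theta_k(t)=\theta(t/t_k)$ and

$$\gamma(t):=\sum_k\theta_k(t)x_k,\qquad s(t):=\sum_k\theta_k(t)\mu_k+\Big(1-\sum_k\theta_k(t)\Big)e^{-1/t^2},\qquad s(0):=0.$$

Both functions are $C^\infty$ and vanish to infinite order at $0$, and $s(t)>0$ for $t\ne0$. For $t\neq0$, define $Z(x,t):=(x-\gamma(t))/s(t)$. Let $\chi_k$ be the indicator of the slab $\mathbb R^n\times t_kJ$. On this slab, $Z=Z_k$.

Fix a free ultrafilter $\mathcal U$, a set $A\in\mathcal U$, and $v=e_i$. Choose a smooth function $\eta$ supported in $J$ with $\eta(1)=1$. Put

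$$b(t):=1-\sum_{k\in A}\eta(t/t_k),\qquad Z^\lambda(x,t):=Z(x,t)+\lambda b(t)e_1\quad(\lambda\ge0).$$

The product $bs$ is again smooth and vanishes to infinite order at $0$. For an affine function $\ell$ on $\mathbb R^n$ with unit gradient $a$, we therefore have

$$s(t)\,\ell(Z^\lambda(x,t))=\langle a,x\rangle+r(t),$$

where $r$ is smooth and $r(0)=r'(0)=0$. Multiplying $r$ by a cutoff, we can arrange $|r'|\le1$ without changing $r$ near $0$. Then

$$f_\ell^\lambda(x,t):=(\langle a,x\rangle+r(t))_+\in\mathcal H_{n+1}.$$

For large $k\in A$ we have $b(t_k)=0$, so $B_kf^\lambda_\ell-\ell_+$ is constant. Also $\nabla f_\ell^\lambda=\mathbf 1_{\{\ell\circ Z^\lambda>0\}}\,a+o(1)$ at the origin, outside a null set. By Lemma 2(d), the operator $\psi\mapsto M_v(\psi\circ Z^\lambda)$ satisfies the hypotheses of Theorem 2 with $C=4\sup_{\mathcal H_{n+1}}\alpha_f$. Hence there are probability measures $m_\lambda$ such that

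$$M_v(\psi\circ Z^\lambda)=\psi\star m_\lambda,\qquad\int\|z\|\,dm_\lambda\le2nC, \tag{21}$$

for all bounded continuous $\psi$. The bound does not depend on $\lambda$.

Let $\lambda>0$ and $\psi(z)=\min\{1,\|z\|/\lambda\}$. Outside the slabs indexed by $A$ we have $\|Z^\lambda-Z\|=\lambda$, and hence $\psi\circ Z+\psi\circ Z^\lambda\ge1$. By (21),

$$0\le M_v\Big(1-\sum_{k\in A}\chi_k\Big)(y)\le\frac{2(\|y\|+2nC)}\lambda\quad\text{a.e.}$$

Letting $\lambda\to\infty$ shows that the middle term vanishes. So (21) with $\lambda=0$ gives (16) with $m=m_0$.

The functions $f^0_\ell$ do not depend on $A$, $v$ or $\mathcal U$. As in the last paragraph of the proof of Lemma 4, countably many of them determine an infinite set $A_0$ such that one measure $m$ is a kernel for all free ultrafilters containing $A_0$. We conclude as in Theorem 3, applying Lemma 3 and Remark 2 to the functions $(x,t)\mapsto f(x)$ with $f\in\mathcal C_n$. ∎

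**Corollary 1** (Characterization of gradient consistency) *In the setting of Theorem 3, 4 or 5, suppose that the procedures are Lipschitz smooth. The following statements are equivalent, each being understood in every dimension under consideration.*

(i) *The procedure is consistent for three scenarios.*

(ii) *The procedure is asymptotically a mollification.*

(iii) *Equality (4) holds at every point, for every integrand satisfying the integrability hypotheses of Theorem 1.*

*Proof* We have proved (i) ⇒ (ii) ⇒ (iii). By (6) and (7), $\|\nabla\tilde f\|\le\operatorname{lip}f+2\alpha_f+\beta_f$. So every integrand with three scenarios satisfies the hypotheses in (iii), and for such an integrand (4) implies (8). ∎

### 4.4 Exact formulas and their cost

If consistency is required at a fixed radius, the conclusion is exact. Let

$$\partial_\delta F(x):=\operatorname{co}\bigcup_{\|x'-x\|\le\delta}\partial F(x')$$

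be the Goldstein subdifferential.

**Corollary 2** (Exact consistency) *Let $n\ge2$ and $\delta>0$. Let $S$ be any map from the continuous piecewise affine functions on $\mathbb R^n$ to $C^1(\mathbb R^n)$. Suppose that*

$$\sum_{i\le3}\lambda_i\nabla Sf_i(x)\in\partial_\delta\Big(\sum_{i\le3}\lambda_if_i\Big)(x)$$

*for all $x$ and all convex combinations. Then there is a probability measure $m$ on $\delta\mathbb B$ such that $Sf-f\star m$ is constant for every $f$.*

*Proof* As in Lemma 2, $f\mapsto\nabla Sf$ is linear. For $v=e_i$, there is a positive operator $K$ with $K1=1$ and $D_vSf=K(D_vf)$; here the dominating map is the essential supremum. The gradient of $S(\ell_+)$ lies in $[0,1]\nabla\ell$ and vanishes on $\{\ell<-\delta\}$. Thus (12) holds with $C=\delta$.

By (13), the measure given by Theorem 2 is independent of $i$ and supported in $\delta\mathbb B$. Approximating $f^\circ(\cdot;v)$ from above by continuous functions, as in Lemma 3, gives $D_vSf\le D_v(f\star m)$ a.e. Apply this also to $-f$. ∎

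Call a procedure *scale covariant* if $\tilde f(tx,t\mu)=t\tilde f(x,\mu)$ for all $t>0$ whenever $f$ is positively homogeneous. A *max program* is a straight-line program whose operations are maxima and affine combinations with rational coefficients.

**Theorem 6** (The cost of consistency) *Let $n\ge2$, and consider a procedure on $\mathbb R^n$ that satisfies the hypotheses of Theorem 3, 4 or 5. Suppose that it is Lipschitz smooth and scale covariant, and that its domain contains the piecewise affine functions. Then computing $\tilde f(x,1)$ within $2^{-b}$, given a max program for $f$, a rational point $x$, and $b$ in unary, is #P-hard under randomized polynomial-time reductions.*

*Proof* Apply (9) with $x_k=0$. By scale covariance, there is a measure $m$ with finite first moment such that

$$\tilde f(\cdot,1)-f\star m\ \text{ is constant} \tag{22}$$

for every positively homogeneous piecewise affine $f$. Take $f=(x_1)_+$ and use (7). It follows that $z_1$ has, under $m$, a density $\rho$ bounded by some $\beta$.

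We reduce from counting the satisfying assignments of a CNF formula in $d$ variables, which is #P-complete [18]. Let $\nu$ be their number. We use the triangle wave $V(u)=4\operatorname{dist}(u\mid\mathbb Z)-1$ and its doubling rule $V(2u)=1-2|V(u)|$, a familiar device for deep networks [16]. For $u$ uniform on $[0,1]$, each $V(2^ju)$ is uniform on $[-1,1]$, and their signs are independent.

Represent the $j$th variable by $V(2^ju)$, negation by a change of sign, disjunction by $\max$, and conjunction by $\min$. Call the resulting function $\Gamma$, and put $\varphi=\min\{1,2^{2d+3}\Gamma_+\}$. Then $\varphi$ is $1$-periodic and $\operatorname{lip}\varphi\le2^{O(d)}$. It equals the truth value of the formula unless some $|V(2^ju)|$ is less than $2^{-2d-3}$. Hence

$$\Big|\int_0^1\varphi-2^{-d}\nu\Big|\le2^{-d-3}.$$

The Fourier coefficients $c_j$ of $\varphi$ satisfy $\sum_{j\ne0}|c_j|\le\operatorname{lip}\varphi$. For $\lambda$ uniform on $[0,\Lambda]$ and $j\ne0$, Plancherel's theorem gives $\mathbb E_\lambda|\hat\rho(j\lambda)|^2\le\beta/\Lambda$. Therefore

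$$\mathbb E_\lambda\Big|\int\varphi(\lambda z_1)\,dm-\int_0^1\varphi\Big|\le\operatorname{lip}\varphi\,\sqrt{\beta/\Lambda}.$$

For a suitable $\Lambda=2^{O(d)}$, this difference is at most $2^{-d-3}$ with probability at least $3/4$. Since $m$ has a finite first moment, rounding $\lambda$ to $O(d)$ bits changes the first integral by at most $2^{-d-5}$.

Let $\varphi_\lambda(s)=\varphi(\lambda\max\{-R,\min\{s,R\}\})$. For $R=2^{O(d)}$, this function has a max program of polynomial size. To build it, divide the argument of $\varphi$ by a power of two so that it lies in $[-1/2,1/2]$, where $V(u)=4|u|-1$, and apply the doubling rule repeatedly.

In this program, take $x_1$ as the input and multiply every additive constant by $\sigma=(x_2/Y)_+$. The new program computes a positively homogeneous function $f$, equal to $\sigma\varphi_\lambda(x_1/\sigma)$ for $\sigma>0$ and to $0$ for $\sigma=0$. It is Lipschitz in $\sigma$ with constant $L':=1+R\operatorname{lip}\varphi_\lambda$. By (22),

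$$\Big|\tilde f(Ye_2,1)-\tilde f(0,1)-\int\varphi(\lambda z_1)\,dm\Big|\le\Big(\frac1R+\frac{2L'}Y\Big)\int\|z\|\,dm.$$

Choose $R$ and then $Y$, both $2^{O(d)}$, so that the right side is at most $2^{-d-5}$. Two evaluations of $\tilde f$, each within $2^{-d-6}$, now give $2^{-d}\nu$ with error less than $2^{-d-1}$. They determine $\nu$ with probability at least $3/4$. ∎

## 5 Conclusion

In the three settings of Sect. 4, a Lipschitz smooth procedure is gradient consistent under expectation exactly when it is asymptotically a mollification. No regularity or rank condition enters this characterization, and every failure of consistency already occurs for an integrand with at most three scenarios.

A consistent closed-form smoothing of this kind must therefore reproduce, to first order, the integral (5) for a kernel common to all samples. For nested max integrands, Theorem 6 shows that no consistent, Lipschitz smooth and scale covariant procedure in these settings can be evaluated in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This concerns evaluation to high accuracy and does not affect Monte Carlo estimates of (5).

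One case remains open. We do not know whether Theorem 3 holds with $\mathrm{Lip}_n$ in place of $\mathcal N_n$, that is, whether the idle variable in Theorem 4 can be dispensed with when $n\ge2$.

## 6 Appendix: Background

### 6.1 Variational analysis

Let $f$ be locally Lipschitz on $\mathbb R^n$. We use the following facts from [8, Chapter 2].

- The support function of $\partial f(x)$ is $f^\circ(x;\cdot)$.
- The set $\partial f(x)$ is the convex hull of the limits of $\nabla f(x')$ as $x'\to x$ outside any given null set containing the points of nondifferentiability. In particular, $f^\circ(x;v)=\operatorname*{ess\,limsup}_{x'\to x}D_vf(x')$.
- (Mean value theorem) $f(x')-f(x)\in\langle\partial f(z),x'-x\rangle$ for some $z$ on the segment $[x,x']$.
- (Chain rules) If $q$ is $C^1$, then $\partial(q(f_1,\dots,f_r))(x)\subseteq\sum_i\nabla_iq(f_1(x),\dots,f_r(x))\,\partial f_i(x)$. If $h$ is finite and convex and $G$ is $C^1$, then $\partial(h\circ G)(x)=\nabla G(x)^T\partial h(G(x))$.

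### 6.2 Positive operators and measures

**Theorem 7** (Hahn–Banach–Kantorovich) [1, Chapter 1] *Let $E$ be a real vector space and $E'$ a Dedekind complete vector lattice, such as $L^\infty(\mathbb R^n)$. Let $P:E\to E'$ be sublinear. Every linear map from a subspace of $E$ into $E'$ that is dominated by $P$ has a linear extension to $E$ that is dominated by $P$.*

We use the Cramér–Wold theorem in the following form. A probability measure on $\mathbb R^n$ is determined by the laws of $\langle a,z\rangle$ for $a$ in a dense subset of the unit sphere. This follows from the continuity and uniqueness of characteristic functions.
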